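# The Limits of Nonparametric Multiproduct Pricing from Small Comparison Sets

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Van Roy, and Glynn (2006) showed that $n$ products can be priced nearly optimally from a sample of consumer budgets and complete preference lists. We ask how much revenue can be secured when each consumer compares at most $k$ products, as in a market research clinic. We use their rank pricing model, without competitor products. The seller knows the distribution of all such comparisons exactly, may randomize, and has unlimited computing power. Performance is measured by the worst-case fraction of optimal revenue.

When $k=o(\sqrt n)$ and the range of budgets is unrestricted, the best achievable fraction is $(1+o(1))(k+\sqrt{\ln n})^2/n$. If a price ladder constrains both the seller and the benchmark, the fraction falls to $(1+o(1))/n$, which is already achievable with $k=1$. With unrestricted budgets, the fraction under a ladder passes from $0$ to $1$ at the sharp threshold $k=\sqrt{2n\ln n}$. Without a ladder, it tends to $1$ as soon as $k/\sqrt n\to\infty$.

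Finally, when budgets lie in a fixed interval $[1,B]$ and $k=o(\sqrt n)$, no rule asymptotically improves on the guarantee available with no data at all.

*Subject classifications:* pricing: multiproduct pricing, price ladders; marketing: choice models, value of information.

## 1. Introduction

A company can learn about its customers by recording their complete preference lists, or by asking each of them to compare a few products. Rusmevichientong et al. (2006) developed a pricing method for data of the first kind, which General Motors (GM) collected through a website. They contrasted these data with GM's clinics, where a participant ranks at most eight vehicles. They suggested that such small sets may miss interactions that matter when a whole product line is priced.

Table 1 shows what can be missed. The two populations produce identical statistics on every pair of products. Yet when all three products are affordable, product 3 sells to nobody in the first population and to a quarter of the second.

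**Table 1.** Two populations in which each list has probability $1/4$.

| Population | Preference lists |
|---|---|
| I | empty, $(1,2)$, $(1,3)$, $(2,3)$ |
| II | $(1)$, $(2)$, $(3)$, $(1,2,3)$ |

Uncertainty about demand need not cost much revenue, because one price vector may do well in every population that fits the data. In this paper, we determine the worst-case cost, and thus how far nonparametric pricing can be extended to clinic data.

### 1.1. Problem Formulation

The products are $A=\{1,\dots,n\}$, with $n\ge2$. A consumer profile $\omega=(b,Z)$ consists of a budget $b>0$ and a possibly empty ordered list $Z$ of distinct products. At prices $p\in[0,\infty]^n$, she buys the first product on her list that costs at most $b$, if there is one. Her payment is $R(p,\omega)$. An infinite price withdraws a product.

A *population* $P$ is a finitely supported distribution on profiles. Write
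$$R_P(p)=E_P R(p,\omega),\qquad R^*(P)=\max_p R_P(p),\qquad R^*_{\rm lad}(P)=\max_{p_1\le\dots\le p_n}R_P(p).$$
The constraint in the last expression is the *price ladder*. Rounding each price up to a budget that occurs in $P$, or to $\infty$, changes no purchase and preserves the ladder. Both maxima are therefore attained at such prices.

Let $Z|_S$ be the list obtained from $Z$ by deleting the products outside $S$. For $1\le k\le n$, the *clinic data* of $P$ are the joint distributions of $(b,Z|_S)$ for all $S$ with $|S|\le k$. This is what unlimited numbers of participants would reveal.

A *pricing rule* maps clinic data to a random price vector. It *guarantees* $g$ if its expected revenue is at least $gR^*(P)$ for every $P$. Let $g(n,k)$ be the supremum of the achievable guarantees. Define $g_{\rm lad}(n,k)$ in the same way for rules that respect the ladder, with benchmark $R^*_{\rm lad}(P)$. Complete lists give $g(n,n)=g_{\rm lad}(n,n)=1$.

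Call a function of $\omega$ *observable* if it is a sum of functions of $(b,Z|_S)$ with $|S|\le k$. Its expectation is then determined by the clinic data. For $i\in Z$ and $T\subseteq A$, let $s_i(T)$ count the products of $T$ that precede $i$ in $Z$. If $q$ is a polynomial of total degree at most $k-1$, then
$$\mathbf 1(i\in Z)\,q\big(s_i(T),s_i(T')\big)\quad\text{is observable,}\tag{1.1}$$
even when $q$, $T$, and $T'$ depend on $b$. To see this, expand in the indicators $\mathbf 1(j\text{ precedes }i)$. Each monomial involves $i$ and at most $k-1$ other products.

### 1.2. Literature Review

Rusmevichientong et al. (2006) proved that $O(n\log n)$ complete profiles suffice for a fixed additive accuracy when budgets are bounded. Aggarwal et al. (2004), Briest and Krysta (2006), and Calvete et al. (2019) study the computation of prices when the profiles are known. Farias et al. (2013) and Sturt (2021) study predictions and assortments that are robust to all ranking models consistent with limited data. Babaioff et al. (2020) study robust pricing for a unit-demand buyer when only single-product marginals are known.

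The closest work is that of Chierichetti et al. (2024). They show that choices from sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice distributions of a random utility model within a small constant error. Earlier, Linial and Nisan (1990) showed that for $k\le\sqrt n$, the $k$-wise intersections of $n$ events determine the probability of their union up to a factor $\Theta(n/k^2)$. We take from this line of work the use of low-degree polynomials and, dually, of distributions with matching moments. Those results concern estimation. They do not determine the revenue available to a seller, who chooses the prices and can hedge among populations.

Several of our other tools are also known. The polynomials in Lemma 2.1 are of the classical Bernstein–Szegő type (Szegő 1975, §2.6). The order of the exponent in Lemma 4.1 is known from Buhrman et al. (1999), and we include a proof because we need its constant. Withdrawing products at random is a standard device; see, for example, Aouad et al. (2018). The data-free rule in §5 appears in Eren and Maglaras (2010).

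### 1.3. Contributions and Organization

Table 2 summarizes the main results.

**Table 2.** The factor by which revenue is lost in the worst case, as $n\to\infty$, with no restriction on the range of budgets.

| Clinic size | $1/g(n,k)$ | $1/g_{\rm lad}(n,k)$ |
|---|---|---|
| $k=o(\sqrt n)$ | $(1+o(1))\,n/(k+\sqrt{\ln n})^2$ | $(1+o(1))\,n$ |
| $k/\sqrt n\to\infty$, $k=o(n)$ | $1+e^{-(1+o(1))k^2/(2n)}$ | $1+n\,e^{-(1+o(1))k^2/(2n)}$ |

In §2, we construct populations that limit every pricing rule. In §3, we match this limit, including its leading constant. The term $\sqrt{\ln n}$ arises because a seller can profit from long lists by assigning random products to many price tiers. Section 4 treats ladders and large clinics.

The constructions in Theorems 2.1 and 4.1 use an exponentially large range of budgets. Section 5 shows that this is unavoidable for losses polynomial in $n$, and determines the guarantee for a fixed range. Section 6 concludes. We make no claim about the running time of our rules.

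## 2. A Limit on Revenue from Small Clinics

**THEOREM 2.1.** *For all $n$ and $k$,*
$$g(n,k)\le \frac{\big(k+\sqrt{2+\ln n}\big)^2}{n}.$$

We give each product a group of loyal consumers, and hide their budget among many groups that look the same in a clinic but readily buy other products.

### 2.1. Extremal Polynomials

**LEMMA 2.1.** *Let $d\ge0$ be an integer, let $h\ge0$, and put $f=(d+\sqrt{1+h})^2$.*

*(a) There is a polynomial $Q_{d,h}$ of degree at most $d$ with $Q_{d,h}(0)=f$ and*
$$0\le Q_{d,h}(\theta)\le\min\{f,\;h+1/\theta\}\qquad(0<\theta\le1).$$

*(b) There are finitely supported distributions $\nu_1$ on $[0,1]$ and $\nu_0$ on $(0,1]$ whose moments agree up to order $d$, such that*
$$h+E_{\nu_0}[1/\theta]=f\,\nu_1(\{0\}).$$

PROOF. For $\theta=\sin^2\varphi$ with $0\le\varphi\le\pi/2$, set
$$Q_{d,h}(\theta)=\left(\frac{\sin d\varphi}{\sin\varphi}\cos\varphi+\sqrt{1+h}\,\cos d\varphi\right)^2 .$$
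The expression in parentheses is a polynomial in $\cos\varphi$ of degree at most $d$, with the parity of $d$. Its square is therefore a polynomial in $\theta$ of degree at most $d$. The inequality $|\sin d\varphi|\le d\sin\varphi$ gives $Q_{d,h}\le f$, and equality holds at $\theta=0$.

The complex number $\cos\varphi+\mathrm i\sqrt{1+h}\sin\varphi$ has squared modulus $1+h\theta$. Its argument $\psi(\varphi)$ increases continuously from $0$ to $\pi/2$. By the addition formula,
$$Q_{d,h}(\theta)=(h+1/\theta)\sin^2\big(d\varphi+\psi(\varphi)\big).$$
This proves (a).

Let $0=\theta_0<\dots<\theta_{d+1}=1$ be the points at which $d\varphi+\psi(\varphi)=j\pi/2$. Put $w_j=\prod_{l\ne j}|\theta_j-\theta_l|^{-1}$. Every polynomial $q$ of degree at most $d$ has vanishing divided difference on these points, so $\sum_j(-1)^jw_jq(\theta_j)=0$.

Normalize the weights with even $j$ to obtain $\nu_1$, and those with odd $j$ to obtain $\nu_0$. The choice $q=1$ shows that the two normalizing constants are equal, so the moments agree. Finally, $Q_{d,h}(\theta_j)$ equals $h+1/\theta_j$ for odd $j$ and $0$ for even $j\ge2$. Equating its two expectations proves (b). $\square$

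### 2.2. Indistinguishable Populations

We use the following construction twice. Fix a nonempty set $I$ of *target* products. For each target, take a *genuine* and a *decoy* distribution on lists, such that the two give the same law to $Z|_S$ whenever $|S|\le k$.

For an integer $L\ge2$, create levels $\ell=0,\dots,|I|L$. Level $\ell$ has budget $L^\ell$ and mass $L^{-\ell}$. We leave masses unnormalized, since only ratios of revenues matter.

Divide the positive levels into consecutive blocks of size $L$, and assign the blocks to the targets in increasing order. In each block, one uniformly random level uses the target's genuine lists, and the others use its decoy lists. Level $0$ uses the decoy lists of the first target. All the resulting populations have the same clinic data.

Given $p$ and a product $j$, consider the lowest level that can afford $j$. Let $a_j(p)$ be the probability that a consumer with that level's budget and decoy distribution buys $j$. Set $a_j(p)=0$ if no level can afford $j$.

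**LEMMA 2.2.** *Suppose that, for every $L$, each admissible price vector satisfies $\sum_ja_j(p)\le U$, and each of the populations has optimal admissible revenue at least $W>0$. Then no rule using admissible prices guarantees more than $U/W$ of that optimum.*

PROOF. Fix $p$, and let $\ell$ be the lowest level that can afford $j$. This level is genuine with probability at most $1/L$, and $p_jL^{-\ell}\le1$. Hence it spends at most $a_j(p)+1/L$ on $j$ in expectation. The higher levels together spend at most $L^\ell\sum_{\ell'>\ell}L^{-\ell'}\le1/(L-1)$ on $j$.

A rule's output is independent of the hidden choices. Its guarantee $g$ therefore satisfies $gW\le U+2n/(L-1)$. Let $L\to\infty$. $\square$

PROOF OF THEOREM 2.1. Apply Lemma 2.1(b) with $d=k$ and $h=1+\ln n$, and make every product a target. To generate a list for target $i$, draw $\theta$ from $\nu_1$ in the genuine case and from $\nu_0$ in the decoy case. Include each other product independently with probability $\theta$, order the included products uniformly at random, and append $i$.

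Given $\theta$, each value of $Z|_S$ has a probability that is a polynomial in $\theta$ of degree at most $|S|$. Thus the two distributions agree in clinics. Pricing each product at the budget of its genuine level earns at least $n\nu_1(\{0\})$ from the consumers with $\theta=0$.

Now fix $p$, sort the products by price, and let $j$ be in position $t\ge2$. Anyone who can afford $j$ can afford the first $t$ products. Consider the level that defines $a_j(p)$.

- If $j$ is its target, a sale requires that none of the $t-1$ earlier products be on the list. Hence $a_j(p)\le E_{\nu_0}(1-\theta)^{t-1}$.
- Otherwise, $j$ is one of at least $t-1$ affordable nontarget products. These are exchangeable, so $a_j(p)\le1/(t-1)$.

The product in position $1$ has $a_j(p)\le1$. Consequently,
$$\sum_ja_j(p)\le\sum_{t\ge1}E_{\nu_0}(1-\theta)^{t-1}+\sum_{t=2}^n\frac1{t-1}\le E_{\nu_0}[1/\theta]+h=f\nu_1(\{0\}).$$
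Lemma 2.2 gives $g(n,k)\le f/n$. $\square$

## 3. A Matching Pricing Rule

**THEOREM 3.1.** *If $k=o(\sqrt n)$, then*
$$g(n,k)=(1+o(1))\frac{(k+\sqrt{\ln n})^2}{n}.$$

Throughout this section, let $N=n/(k+\sqrt{\ln n})^2$, so that $N\to\infty$. We take $n$ sufficiently large. All $o(1)$ terms depend only on $n$ and $k$.

A *band* is an interval $[2^j,2^{j+1})$ with $j\in\mathbb Z$. It is *heavy* for a random price vector if the expected fraction of products priced in it exceeds $N^{-1/2}$. The theorem rests on the following lemma, which is proved in §§3.1–3.3.

**LEMMA 3.1.** *There are observable functions $\Phi(p,\cdot)\ge R(p,\cdot)$, one for each price vector $p$, with the following property. If $p$ is random, takes finitely many values in $(0,\infty]^n$, and has no heavy band, then some random price vector $\tilde p$ satisfies*
$$E\,R(\tilde p,\omega)\ge\frac{1-o(1)}{N}\,E\,\Phi(p,\omega)\qquad\text{for every }\omega.$$

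PROOF OF THEOREM 3.1. Theorem 2.1 gives one direction. For the other, fix the clinic data and let $V$ be the set of budgets. The populations with these data form a polytope.

Consider the finite game in which the seller picks $p\in(V\cup\{\infty\})^n$, an adversary picks a vertex $P$ of the polytope, and the payoff is $R_P(p)-gR^*(P)$. The payoff is concave in $P$, so a mixed strategy with nonnegative payoff at all vertices has nonnegative payoff on the whole polytope. By the minimax theorem, it suffices to show that every random vertex $P$, with mean $\bar P$, satisfies
$$R^*(\bar P)\ge\frac{1-o(1)}N\,E\,R^*(P).\tag{3.1}$$

Choose an optimal vector in $(V\cup\{\infty\})^n$ for each $P$. This random vector has at most $\sqrt N$ heavy bands. Products priced in a band $[x,2x)$ earn at most $2x\,P(b\ge x,\ Z\text{ nonempty})$. The expectation of this quantity is $2R_{\bar P}(x,\dots,x)\le2R^*(\bar P)$.

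Withdraw all products priced in heavy bands, and call the result $p$. The remaining products lose no sales, so
$$E\,R_P(p)\ge E\,R^*(P)-2\sqrt N\,R^*(\bar P).$$
Every $P$ has the same clinic data as $\bar P$. Hence $E_{\bar P}\Phi(p,\omega)=E_P\Phi(p,\omega)\ge R_P(p)$ for every realization of $(P,p)$. Averaging Lemma 3.1 over $\omega\sim\bar P$ gives
$$R^*(\bar P)\ge\frac{1-o(1)}N\Big(E\,R^*(P)-2\sqrt N\,R^*(\bar P)\Big),$$
which implies (3.1). $\square$

### 3.1. An Observable Estimate of Revenue

For an integer $d'\ge0$, put $D=(d'+1)^2$ and $J=(Q_{d',0}/D)^2$. By Lemma 2.1(a),
$$\deg J\le2d',\qquad J(0)=1,\qquad0\le J(\theta)\le\min\{1,(D\theta)^{-2}\}\quad\text{on }[0,1].\tag{3.2}$$
Here and below, $1/0=\infty$. Set
$$h=\ln N,\qquad\epsilon=h^{-1/8},\qquad d'=\lfloor\epsilon(k-1)\rfloor,\qquad d=k-1-4d',$$
and let $Q=Q_{d,h}$ and $f=(d+\sqrt{1+h})^2$. We will use
$$f=(1+o(1))\,n/N,\qquad D\le f,\qquad (f-h)/D=o(h).\tag{3.3}$$

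For the first relation, note that $\sqrt f=(1+o(1))(k+\sqrt h)$. If $k\le\ln n$, then $h=(1-o(1))\ln n$. Otherwise, both $\sqrt h$ and $\sqrt{\ln n}$ are $o(k)$. The second relation follows from $d'\le d$. For the third, $\sqrt D\ge\max\{1,\epsilon d\}$ gives $(f-h)/D\le\epsilon^{-2}+2\sqrt{1+h}/\epsilon+1$.

Let $u_1=\epsilon n$ and $u_0=e^{-\sqrt h}u_1$. For a function $F$ on $[u_0,u_1]$, define its average over scales by
$$\langle F\rangle=\frac1{\sqrt h}\int_{u_0}^{u_1}F(u)\,\frac{du}u.$$

Given $p$, relabel the products so that $p_1\le\dots\le p_n$, breaking ties in a fixed way. A consumer can afford an initial segment $\{1,\dots,c\}$, where $c$ depends on her budget. Partition this segment into *shells*. Shell $0$ is $\{c\}$, and shell $j\ge1$ consists of the products $i$ with $2^{j-1}\le c-i<2^j$. For a product $i\in Z$ in shell $j$, put
$$\theta_i(u)=\frac{s_i\big(A\cap(i-u,i)\big)}u,\qquad r_i=s_i\big(A\cap(c-2^j,c]\big),\qquad\sigma_i=\frac{r_i}{2^j}.$$
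Both $\theta_i(u)$ and $\sigma_i$ lie in $[0,1]$. Define
$$\Phi(p,\omega)=\frac1f\sum_{i\in Z,\ i\le c}p_i\,J(\sigma_i)\,\big\langle Q(\theta_i)J(\theta_i)\big\rangle .$$

This function is observable by (1.1), because $d+4d'=k-1$. All its terms are nonnegative. The purchased product has $\theta_i\equiv0$ and $\sigma_i=0$, so it contributes its price. Thus $\Phi\ge R$.

The bound $Q\le h+1/\theta$ has two terms. We recover the revenue corresponding to $1/\theta$ in §3.2, and add the revenue corresponding to $h$ in §3.3.

### 3.2. Random Windows

Set
$$K=\frac f\epsilon,\qquad\kappa=\frac{\epsilon^2D}2,\qquad\alpha_0=\frac\kappa{u_1},\qquad\alpha_1=\frac K{u_0},\qquad\rho=\lceil N^{1-\epsilon}\rceil .$$
Since $\epsilon h=h^{7/8}$, relation (3.3) gives
$$\alpha_1\rho=O\big(\epsilon^{-2}e^{\sqrt h-\epsilon h}\big)=o(1),\qquad\Lambda:=1+\ln\frac{\alpha_1}{\alpha_0}=\sqrt h+O(\ln h).\tag{3.4}$$

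Draw a rate $\alpha\in(0,\alpha_1]$ with density $\min\{1/\alpha,1/\alpha_0\}/\Lambda$, and put $w=\min\{K/\alpha,\epsilon n\}$. Independently, draw $y$ uniformly from $(0,(1+\epsilon)n)$. Form a set $O$ by including each product with index in the *window* $(y-w,y]$ independently with probability $\alpha$. Let $p^O$ agree with $p$ on $O$ and equal $\infty$ elsewhere.

**LEMMA 3.2.** *For every $p$ and $\omega=(b,Z)$,*
$$f\,\Phi(p,\omega)\le(1+o(1))\Big(n\,E\,R(p^O,\omega)+\mathbf 1(|Z|>\rho)\,h\sum_{i:\,p_i\le b}p_i\Big).$$

PROOF. Call an affordable product $i\in Z$ *crowded* if $r_i>\rho$. Put $W(\theta)=\min\{f,1/\theta\}J(\theta)$.

*Step 1: Uncrowded products.* We show that an uncrowded affordable product $i\in Z$ satisfies
$$\Pr\{i\text{ is bought at }p^O\}\ge\frac{1-o(1)}n\,\langle W(\theta_i)\rangle.\tag{3.5}$$

Write $u=i-(y-w)$. The window contains $i$ exactly when $0<u\le w$. Given $\alpha$, the variable $u$ has density $1/((1+\epsilon)n)$ on this interval. The affordable products in the window that precede $i$ in $Z$ include $u\theta_i(u)$ products of lower index and at most $r_i\le\rho$ of higher index.

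If $u\in[u_0,u_1]$ and $\alpha\le K/u$, then $\alpha\le\alpha_1$ and $u\le w$. The probability in (3.5) is therefore at least
$$\frac{1-\alpha_1\rho}{(1+\epsilon)n\Lambda}\int_{u_0}^{u_1}\int_0^{K/u}\min\Big\{1,\frac\alpha{\alpha_0}\Big\}(1-\alpha)^{u\theta_i(u)}\,d\alpha\,du .$$
Use $1-\alpha\ge e^{-\alpha/(1-\alpha_1)}$ and $\alpha_0u\le\kappa$, and substitute $z=\alpha u/(1-\alpha_1)$. The inner integral is at least $(1-\alpha_1)^2G(\theta_i(u))/u$, where
$$G(\theta)=\int_0^K\min\{1,z/\kappa\}\,e^{-z\theta}\,dz .$$
By (3.4), it remains to check that $G\ge(1-o(1))W$ on $[0,1]$.

If $\kappa\theta\le\epsilon$, let $M=\min\{f,1/\theta\}\ge W(\theta)$. Then $\kappa\le\epsilon M$ and $K\ge M/\epsilon$, so
$$G(\theta)\ge\int_0^{M/\epsilon}e^{-z/M}dz-\kappa\ge(1-e^{-1/\epsilon}-\epsilon)M.$$
If $\kappa\theta>\epsilon$, then $\epsilon/\theta<\kappa\le K$. Since $J(\theta)\le1/(D\theta)$ by (3.2),
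$$G(\theta)\ge e^{-\epsilon}\int_0^{\epsilon/\theta}\frac z\kappa\,dz=\frac{e^{-\epsilon}}{D\theta^2}\ge e^{-\epsilon}W(\theta).$$
This proves (3.5).

*Step 2: Short lists.* If $|Z|\le\rho$, no product is crowded. Also $\theta_i(u)\le\rho/u_0\le1/f$, because $f\rho/u_0=\epsilon\alpha_1\rho=o(1)$. Hence $Q(\theta_i)J(\theta_i)\le W(\theta_i)$. Multiplying (3.5) by $p_i$ and summing proves the lemma in this case.

*Step 3: Long lists.* The bounds on $Q$ and $J$ give
$$J(\sigma_i)\langle Q(\theta_i)J(\theta_i)\rangle\le h+\min\big\{\langle W(\theta_i)\rangle,\ (f-h)J(\sigma_i)\big\}.$$
The terms $h$ contribute at most $h\sum_{i\le c}p_i$ to $f\Phi$. For uncrowded products, we bound the first expression in the minimum by (3.5). For crowded products, we use the second.

The crowded products in shell $j$ have distinct positive values of $r_i$, because these values are ranks within a common set. By (3.2), their values $J(\sigma_i)$ sum to at most
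$$2^j\int_0^\infty\min\{1,(D\sigma)^{-2}\}\,d\sigma=2^{j+1}/D.$$
Shell $0$ has no crowded product. If shell $j\ge1$ is nonempty, then shell $j-1$ has at least $2^{j-2}$ products, each at least as expensive as every product in shell $j$. Summing over shells and using (3.3),
$$(f-h)\sum_{i\text{ crowded}}p_iJ(\sigma_i)\le\frac{8(f-h)}D\sum_{i\le c}p_i=o(h)\sum_{i\le c}p_i.\qquad\square$$

### 3.3. Random Price Tiers

We now offer the products outside $O$ at prices above the window.

**LEMMA 3.3.** *Let $p$ be random as in Lemma 3.1. There is a random price vector $\tilde p$ such that, for every $\omega=(b,Z)$,*
$$E\,R(\tilde p,\omega)\ge(1-o(1))\Big(E\,R(p^O,\omega)+\mathbf 1(|Z|>\rho)\,\frac hn\,E\sum_{i:\,p_i\le b}p_i\Big).$$

PROOF. *Step 1: Construction.* Draw $p$ and then its window. Let $X=p_{\lceil y\rceil}$ in the sorted labeling, with $X=\infty$ if $y>n$. Every price in $O$ is at most $X$.

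Let $x(t)$, $0<t<1$, be the quantile function of $X$, taken over the randomness of both $p$ and $y$. Extend it by $x(t)=0$ for $t\le0$ and $x(t)=\infty$ for $t\ge1$. Draw $\xi$ uniformly from $\{t\in(0,1):x(t)=X\}$, so that $\xi$ is uniform on $(0,1)$.

Independently, with probability $2\epsilon/(1+2\epsilon)$, discard the window and redraw $\xi$ uniformly from $(-2\epsilon,0)$. Let $O'=\emptyset$ in that case, and $O'=O$ otherwise. Now $\xi$ is uniform on $(-2\epsilon,1)$, and all prices in $O'$ are at most $x(\xi)$. Let $\zeta=\xi+U$, where $U$ is independent and uniform on $(0,\epsilon)$.

Put
$$L=\lfloor(1-2\epsilon)h/\epsilon\rfloor,\qquad\Delta=\epsilon/L,\qquad\lambda_j=e^{-\epsilon(L-j)}\quad(0\le j\le L).$$
Assign each product outside $O'$ an independent *tier* in $\{0,\dots,L\}$, which is at most $j$ with probability $\lambda_j$. In $\tilde p$, products of tier $j$ cost $x(\zeta+j\Delta)$, and products of $O'$ keep their prices from $p$.

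Each added product is at least as expensive as every product in $O'$. Therefore
$$R(\tilde p,\omega)\ge R(p^{O'},\omega)\ \text{ always},\qquad E\,R(p^{O'},\omega)=\frac{E\,R(p^O,\omega)}{1+2\epsilon}.\tag{3.6}$$
This proves the lemma when $|Z|\le\rho$. Assume from now on that $|Z|>\rho$.

*Step 2: The highest affordable quantiles dominate.* Let $v=\Pr\{X\le b\}$, so that $x(t)\le b$ for $t<v$ and $x(t)>b$ for $t>v$. Put
$$I=\int_0^vx(t)\,dt=\frac1{(1+\epsilon)n}\,E\sum_{i:\,p_i\le b}p_i .$$
Each band contains $X$ with probability at most $N^{-1/2}$, and an interval $(a/2,a]$ meets at most two bands. Hence $x(t-3N^{-1/2})\le x(t)/2$ for all $t<v$. Since $\Delta\sqrt N\to\infty$, iteration gives $x(t-\Delta)\le o(1)\,x(t)$. Integrating over $0<t<v$ shows that
$$\int_{v-\Delta}^vx(t)\,dt=(1-o(1))I.\tag{3.7}$$

*Step 3: Revenue from the tiers.* Let $Y$ consist of the first $\rho$ products of $Z$, and let $C$ be the event $O'\cap Y=\emptyset$. Because $\alpha w\le K$, any given product belongs to $O'$ with probability at most $K/n$. Thus $C$ fails with probability at most $\rho K/n$.

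The variable $\zeta$ has density $1/(1+2\epsilon)$ on $(-\epsilon,1)$, and $U$ is independent of $(\xi,O')$. On that interval, the measure $\Pr\{\zeta\in\cdot\,,\ C\}$ consequently has density at least
$$\frac1{1+2\epsilon}-\frac{\rho K}{\epsilon n}=1-o(1),\tag{3.8}$$
where we used $\rho K/(\epsilon n)\le\alpha_1\rho$.

For $j=1,\dots,L$, let $F_j$ be the event $v-\Delta<\zeta+j\Delta<v$. These events are disjoint, and we write $F$ for their union. On $F_j$, the affordable tiers are exactly $0,\dots,j$.

Condition on everything except the tiers, and suppose that $F_j\cap C$ holds. Since $\rho\lambda_j\ge e^{\epsilon h}$, some product of $Y$ is affordable with probability $1-o(1)$. The consumer then buys the first such product. It has tier $j$ with probability $1-\lambda_{j-1}/\lambda_j=1-e^{-\epsilon}$. Her expected payment is thus at least $(1-o(1))\,\epsilon\,x(\zeta+j\Delta)$.

For $0<t<v$, the point $t-j\Delta$ lies in $(-\epsilon,1)$. We may therefore apply (3.8) to each $j$, and then (3.7), to obtain
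$$E\big[R(\tilde p,\omega)\mathbf 1_F\big]\ge(1-o(1))\,\epsilon L\int_{v-\Delta}^vx(t)\,dt=(1-o(1))\,hI.$$

*Step 4: Adding the two revenues.* On $F$ we have $\xi<v$ and $R(p^{O'},\omega)\le x(\xi)$. Hence $E[R(p^{O'},\omega)\mathbf 1_F]\le I$. Applying (3.6) outside $F$ gives
$$E\,R(\tilde p,\omega)\ge\frac{E\,R(p^O,\omega)}{1+2\epsilon}-I+(1-o(1))\,hI.$$
The lemma follows because $h\to\infty$. $\square$

PROOF OF LEMMA 3.1. Average Lemma 3.2 over $p$, compare the result with Lemma 3.3, and use $f/n=(1+o(1))/N$. $\square$

## 4. Price Ladders and Large Clinics

The rule of §3 withdraws cheap products in order to sell expensive ones. A ladder forbids this. The guarantee is then governed by a different approximation problem. Let $\eta(m,d)$ be the least $\eta$ for which some polynomial $q$ of degree at most $d$ satisfies
$$q(0)=1,\qquad0\le q(s)\le\eta\quad(s=1,\dots,m).$$
The choice $q=1$ shows that $\eta(m,d)\le1$. The following estimates are proved in Appendix A.

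**LEMMA 4.1.** *Let $m\to\infty$. If $d=o(\sqrt m)$, then $\eta(m,d)\to1$. If $d/\sqrt m\to\infty$ and $d=o(m)$, then $\eta(m,d)=e^{-(1+o(1))d^2/(2m)}$.*

**LEMMA 4.2.** *There are distributions $\mu_1$ on $\{0,\dots,m\}$ and $\mu_0$ on $\{1,\dots,m\}$ whose moments agree up to order $k$, with $\mu_1(\{0\})=\eta(m,k)$. If $s$ is drawn from either distribution and $T$ is a uniform $s$-subset of $\{1,\dots,m\}$, then $T\cap S$ has the same law in both cases whenever $|S|\le k$.*

PROOF. Maximizing $\mu_1(\{0\})$ over pairs with matching moments is a feasible and bounded linear program. Its dual minimizes $\eta$ over polynomials of degree at most $k$ with $q(0)\ge1$ and $0\le q(s)\le\eta$ for $1\le s\le m$. Rescaling $q$ shows that the value is $\eta(m,k)$.

Let $a=|S\cap\{1,\dots,m\}|$. Given $s$, each possible $r$-element value of $T\cap S$ has probability $(s)_r(m-s)_{a-r}/(m)_a$, written with falling factorials. This is a polynomial in $s$ of degree $a\le k$. $\square$

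### 4.1. The Guarantee Under a Ladder

**THEOREM 4.1.** *For all $k$ and $1\le m<n$,*
$$1+(n-m)\,\eta(m,k)\le\frac1{g_{\rm lad}(n,k)}\le1+(n-1)\,\eta(n-1,k-1).$$

PROOF. For the first inequality, use the construction of §2.2 with targets $m+1,\dots,n$. A list consists of the set $T$ of Lemma 4.2 in increasing order, followed by the target. Genuine lists use $\mu_1$, and decoy lists use $\mu_0$.

Price products $1,\dots,m$ at $1$, and each target at the budget of its genuine level. This vector respects the ladder. It earns $1$ from level $0$ and at least $\eta(m,k)$ from each target.

Under any ladder prices, the first product on a decoy list is a cheapest one on that list. A decoy consumer therefore buys that product or nothing. The first product has the same distribution at all levels, so $\sum_ja_j(p)\le1$. Lemma 2.2 gives the inequality.

For the second inequality, let $q$ attain $\eta=\eta(n-1,k-1)$. Let $s_i$ count the affordable products that precede $i$ in $Z$. The function
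$$\Psi(p,\omega)=\sum_{i\in Z,\ p_i\le b}p_i\,q(s_i)$$
is observable and satisfies
$$R(p,\omega)\le\Psi(p,\omega)\le(1-\eta)R(p,\omega)+\eta\sum_{i\in Z,\ p_i\le b}p_i .$$

Let $\hat p$ maximize $E_P\Psi(p,\omega)$ over ladder vectors whose entries are budgets or $\infty$. Let $(i,x)$ maximize $x\,P(i\in Z,\ b\ge x)$, and let $\bar p=(x,\dots,x)$. The vector $\bar p$ earns at least this maximum, and both vectors are determined by the clinic data. We obtain
$$R^*_{\rm lad}(P)\le E_P\Psi(\hat p,\omega)\le(1-\eta)R_P(\hat p)+n\eta\,R_P(\bar p).$$
Choose between $\hat p$ and $\bar p$ with probabilities proportional to $1-\eta$ and $n\eta$. $\square$

**COROLLARY 4.1.** *If $k=o(\sqrt n)$, then $g_{\rm lad}(n,k)=(1+o(1))/n$. If $k/\sqrt n\to\infty$ and $k=o(n)$, then*
$$1/g_{\rm lad}(n,k)=1+n\,e^{-(1+o(1))k^2/(2n)}.$$
*In particular, for fixed $\delta\in(0,1)$, the guarantee tends to $0$ if $k\le(1-\delta)\sqrt{2n\ln n}$ and to $1$ if $k\ge(1+\delta)\sqrt{2n\ln n}$.*

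PROOF. Combine Theorem 4.1 with Lemma 4.1. In the first case, take $m=\lceil k\sqrt n\rceil$, so that $m=o(n)$ and $k=o(\sqrt m)$. In the second, put $t=k^2/n$ and take $m=n-\lceil n/t\rceil$. Then $m=(1-o(1))n$ and $n-m\ge ne^{-o(t)}$. The threshold follows because $g_{\rm lad}$ is nondecreasing in $k$. $\square$

### 4.2. Large Clinics Without a Ladder

Without a ladder, the factor $n$ disappears.

**THEOREM 4.2.** *If $k/\sqrt n\to\infty$ and $k=o(n)$, then $1/g(n,k)=1+e^{-(1+o(1))k^2/(2n)}$.*

PROOF. Take $J$ from (3.2) with $d'=\lceil\sqrt n\rceil$, so that $J(s/n)\le s^{-2}$ for $1\le s\le n$. Let $q$ attain $\eta'=\eta(n-1,k-1-2d')$. Define $\Psi$ as above, with $q(s_i)J(s_i/n)$ in place of $q(s_i)$. It is again observable and at least $R$.

Given $p$, draw $\alpha$ uniformly from $(0,1)$. Form $p'$ by keeping each product independently with probability $\alpha$ and withdrawing the others. An affordable product $i\in Z$ with $s_i\ge1$ is then bought with probability
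$$\int_0^1\alpha(1-\alpha)^{s_i}d\alpha=\frac1{(s_i+1)(s_i+2)}\ge\frac1{6s_i^2}.$$
Thus $\Psi(p,\omega)\le R(p,\omega)+6\eta'E\,R(p',\omega)$. Maximize $E_P\Psi$ over vectors whose entries are budgets or $\infty$, and mix the maximizer $p$ with $p'$ in proportions $1:6\eta'$. This gives $1/g(n,k)\le1+6\eta'$.

For the converse, apply Lemma 4.2 with $m=n-1$, and write $\eta=\eta(n-1,k)$. For each of $\mu_0$ and $\mu_1$, form a population from three groups:

1. Mass $2$ has budget $1$ and lists one uniformly random product from $\{1,\dots,m\}$.
2. Mass $1$ has budget $2$ and lists $T$ in uniformly random order, followed by $n$.
3. Mass $\eta/2$ has budget $1$ and lists only $n$.

The two populations have the same clinic data. Let $a=\Pr\{T\ne\emptyset\}$, and suppose that a fraction $\beta$ of products $1,\dots,m$ cost more than $1$. Group 1 and the members of group 2 with $T\ne\emptyset$ together pay at most $2(1-\beta)+a(1+\beta)\le2+a$. Pricing those $m$ products at $1$ attains $2+a$, whatever the value of $p_n$.

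The remaining consumers list only $n$. Under $\mu_0$, they pay $\eta/2$ at $p_n=1$ and nothing at $p_n>1$. Under $\mu_1$, they pay $2\eta$ at $p_n=2$ and at most $3\eta/2$ at $p_n\le1$. Every rule therefore loses at least $\eta/4$ in expectation in one of the two populations.

Both optimal revenues are at most $4$, so $1/g(n,k)\ge1+\eta/16$. Lemma 4.1 completes the proof. $\square$

## 5. Bounded Budgets

Suppose that all budgets are known to lie in $[1,B]$. The seller can ignore the data and charge a common random price $x$, with $\Pr\{x\le t\}=(1+\ln t)/(1+\ln B)$ for $1\le t\le B$. A consumer with a nonempty list then pays $b/(1+\ln B)$ in expectation.

This rule respects the ladder and guarantees $1/(1+\ln B)$. Losing a factor $N$ therefore requires $B\ge e^{N-1}$. For fixed $B$, small clinics do not improve on this rule asymptotically.

**THEOREM 5.1.** *Fix $B>1$, and let $k=o(\sqrt n)$. Over populations with budgets in $[1,B]$, the best guarantee tends to $1/(1+\ln B)$, with or without a ladder.*

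PROOF. Let $q$ have degree at most $k$. Let $M$ and $M_0$ be the maxima of $|q|$ on $[0,n]$ and on $\{0,\dots,n\}$. Markov's inequality for polynomials states that $|q'|\le2k^2M/n$ on $[0,n]$. Hence $M\le M_0+k^2M/n$, and
$$|q(1)-q(0)|\le\frac{2k^2}{n-k^2}M_0 .$$
By the Hahn–Banach theorem, some signed measure $\tau$ on $\{0,\dots,n\}$, of total variation $o(1)$, satisfies $q(1)-q(0)=\int q\,d\tau$ for all such $q$. After normalization, $\delta_1+\tau^-$ and $\delta_0+\tau^+$ have matching moments up to order $k$.

Draw $s$ from one of these distributions, and list a uniform $s$-subset of $A$ in increasing order. As in Lemma 4.2, the two list distributions agree in clinics. With probability $1-o(1)$, the first gives a single uniform product and the second gives an empty list.

Fix $L$, and put unit mass at each budget $b_\ell=B^{\ell/L}$, $0\le\ell\le L$. In population $P_\ell$, level $\ell$ uses the first list distribution and all other levels use the second. These populations have the same clinic data. The common price $b_\ell$ earns $b_\ell-o(1)$ in $P_\ell$.

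Given a rule with guarantee $g$, let $a_j$ be the probability that $b_j$ is the smallest budget that can afford a uniformly random product. Then
$$g\,b_\ell\le\sum_{j\le\ell}a_jb_j+o(1)\qquad(0\le\ell\le L).$$
Multiply by $1/b_\ell-1/b_{\ell+1}$, where $1/b_{L+1}=0$, and sum over $\ell$. This gives
$$g\big(1+L(1-B^{-1/L})\big)\le\sum_ja_j+o(1)\le1+o(1).$$
Let $n\to\infty$, and then let $L\to\infty$. $\square$

## 6. Conclusion

In the worst case, no number of small clinics can replace complete preference lists. With unrestricted budgets and $k=o(\sqrt n)$, clinics secure asymptotically a fraction $(k+\sqrt{\ln n})^2/n$ of optimal revenue, and no more. A price ladder, which was introduced to simplify optimization, increases the comparison size needed to approach the corresponding optimum.

We have not determined the limit of $g(n,k)$ when $k/\sqrt n$ tends to a positive constant. It also remains open whether the guarantee of Theorem 3.1 can be attained by an efficient algorithm.

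## Appendix A. Proof of Lemma 4.1

For $d<m$, let $H(m,d)$ be the minimum of $\sum_{s=1}^mr(s)^2$ over polynomials $r$ of degree at most $d$ with $r(0)=1$.

The orthonormal polynomials $\phi_j$ for counting measure on $\{0,\dots,m\}$ are the normalized discrete Chebyshev polynomials. The formulas in Szegő (1975, §2.8) give
$$\phi_j(0)^2=\frac{2j+1}{m+1}\prod_{l=1}^j\frac{m+1-l}{m+1+l}=\pi_{j-1}-\pi_j,\qquad\text{where }\pi_j=\prod_{l=0}^j\frac{m-l}{m+1+l},\quad\pi_{-1}=1.$$
Expand $r$ in this basis. By the Cauchy–Schwarz inequality and its equality case, the minimum of $\sum_{s=0}^mr(s)^2$ is $1/\sum_{j\le d}\phi_j(0)^2=1/(1-\pi_d)$. Hence $H(m,d)=1/(\pi_d^{-1}-1)$.

For $d=o(m)$,
$$\ln\frac1{\pi_d}=\sum_{l=0}^d\ln\Big(1+\frac{2l+1}{m-l}\Big)=(1+o(1))\frac{(d+1)^2}m,$$
and therefore
$$H(m,d)=\Big(e^{(1+o(1))(d+1)^2/m}-1\Big)^{-1}.\tag{A.1}$$

If $r$ attains $H(m,d)=a^2$, with $a>0$, then $(r+a)/(1+a)$ equals $1$ at $0$ and lies in $[0,2a]$ on $\{1,\dots,m\}$. In the other direction, multiply a polynomial attaining $\eta(m,d)$ by one attaining $H(m,d')$, where $d+d'<m$. The product is feasible for $H(m,d+d')$. These two observations give
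$$\sqrt{\frac{H(m,d+d')}{H(m,d')}}\le\eta(m,d)\le2\sqrt{H(m,d)}.\tag{A.2}$$

If $d=o(\sqrt m)$, choose $d'$ with $d+1=o(d')$ and $d'=o(\sqrt m)$. By (A.1), the left side of (A.2) tends to $1$.

If $d/\sqrt m\to\infty$ and $d=o(m)$, choose $d'=\lceil\sqrt m\rceil$. Then $H(m,d')\to1/(e-1)$, and both sides of (A.2) equal $e^{-(1+o(1))d^2/(2m)}$. $\square$
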